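# Tight Memory Bounds for Entropy Rate Maximization of Deterministic Markov Decision Processes under Linear Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a controller needs to satisfy a linear temporal logic (LTL) task with probability one while keeping its entropy rate close to the maximum. The known optimal policy stores the state of a deterministic Rabin automaton, which can take exponentially many bits. We determine how far this cost can be reduced for Markov decision processes (MDPs) with deterministic transitions. Let $S$ be the state set, let the task have $n$ distinct temporal subformulas, and let $\varepsilon\in[2^{-n},1)$ be the tolerated relative loss. We first construct a policy with deterministic memory updates that uses $(n-\log(1/\varepsilon)+3)/\varepsilon+O(n+\log|S|)$ bits. We then prove that $(n-\log(1/\varepsilon)-o(n))/\varepsilon-2n$ bits are necessary for such policies, on instances with at most $2n/\varepsilon$ states where the task alone needs no memory. In contrast, $n$ bits attain the exact optimum if the memory may be updated at random. Three analytical case studies treat a fixed workspace, randomized updates and actuation noise.

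**Index Terms:** Markov decision process, entropy rate, linear temporal logic, memory lower bounds.

## I. Introduction

### A. Motivations

A patrolling robot must complete its mission, and it should also be hard to anticipate. Chen, Li and Yin [1] formalized these goals as maximizing the entropy rate of an MDP subject to an almost-sure LTL constraint. Their optimal policy is stationary on the product of the MDP with a deterministic Rabin automaton (DRA). On the original system it is therefore a finite-memory policy, and the number of memory states can be doubly exponential in the formula.

Many planning models, including the grid models of [1], have deterministic transitions. There the task alone does not justify such a large memory, because a single lasso-shaped path satisfies it. A lasso, however, has entropy rate zero. This raises the question of how much memory unpredictability itself costs, and how much is saved by giving up a small fraction of it.

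### B. Our Results

Consider a deterministic MDP and a task with at most $n$ distinct temporal subformulas. Suppose that the memory is updated deterministically, as in [1], and that a fraction $1-\varepsilon$ of the optimal entropy rate is required. We prove that the worst-case number of memory bits, over MDPs with at most $4^n$ states, is

$$
\frac{n-\log(1/\varepsilon)+o(n)}{\varepsilon}
\qquad\text{as } n\to\infty,\ \varepsilon\to0,\ \varepsilon\ge 2^{-n}.
\tag{1}
$$

If moreover $\varepsilon\ge2^{-cn}$ for a constant $c<1$, this determines the leading constant, and the number of memory states is $\binom{2^n}{\lfloor1/\varepsilon\rfloor}^{1+o(1)}$. Any fixed positive loss thus removes one exponential from the memory of [1]. The exact optimum needs $2^{n-o(n)}$ bits in the worst case.

The hard formulas have polynomially many distinct subformulas, for any fixed linear slack in place of $o(n)$. On one fixed MDP with eight states, we also obtain the order $\Theta(|\varphi|/\varepsilon)$ in the total number $|\varphi|$ of distinct subformulas. This holds for $\varepsilon$ from a small constant down to $2^{-\Theta(|\varphi|)}$.

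Both determinism assumptions matter. With randomized memory updates, $n$ bits attain the exact optimum on every deterministic MDP, and $n-2$ bits can be necessary. With arbitrarily small actuation noise, $2^{n-2}-1$ bits can be necessary for either kind of update and every $\varepsilon$.

### C. Related Works

Maximum entropy rates of Markovian models were studied in [2]. Under LTL constraints, total entropy was maximized in [3] and entropy rate in [1]. Both works use a DRA. We know of no earlier trade-off between memory and entropy rate for LTL tasks.

Translating LTL to deterministic automata is doubly exponential [4], and automata that agree with a specification on short lassos were studied in [5]. These bounds do not apply to our problem, since a nearly optimal policy may discard all but an exponentially small fraction of the admissible paths. Closer in spirit are the state bounds for encoders of constrained channels [6], which start from a deterministic presentation of the constraint. Randomized memory updates are known to be more expressive than deterministic ones [7], [8]. We quantify the gap for one objective, under approximation.

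Our constructions borrow several tools. Section IV combines the LTL tableau [9] with Parry's measure [10]. The entropy of LTL languages was studied in [11], and unambiguous automata were used to avoid determinization in [12], [13], so we regard that section as preparation. Section V cuts trajectories into phrases in the manner of Tunstall [14]. Section VI uses rectangles from communication complexity [15], pairwise independent hashing, and the extractors of [16]. Our main contributions are the pruning construction of Theorem 1 and the lower bounds of Theorems 2 and 3.

### D. Organization

Sections II and III fix the model and the problem. Section IV treats the exact optimum. Sections V and VI prove the two halves of (1). Section VII contains the case studies, and Section VIII concludes. Two proofs are deferred to the Appendix.

## II. Preliminary

### A. Markov Decision Processes

A finite labeled MDP is a tuple $\mathcal M=(S,s_0,A,P,\mathcal{AP},\ell)$, with initial state $s_0$, transition probabilities $P$ and labeling $\ell:S\to2^{\mathcal{AP}}$. It is *deterministic* if $P$ takes only the values $0$ and $1$. A general policy chooses actions at random according to the whole history.

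**Definition 1 (Finite-Memory Policies).** A *stochastic-update* (SU) policy has a finite memory set $Q$ and an initial memory. In state $s$ with memory $q$, it draws an action from a distribution depending on $(s,q)$. After observing the successor $s'$, it draws the new memory from a distribution depending on $(s,q,s')$. It is a *deterministic-update* (DU) policy if the new memory is a function of $(s,q,s')$. In both cases the policy *uses $\log|Q|$ bits*.

Logarithms have base 2. Both kinds of policy may randomize their actions with arbitrary real probabilities. The policies of [1] are DU policies whose memory is the state of the DRA.

### B. Entropy Rate

A policy $\mu$ induces a state process $X_0,X_1,\dots$, whose entropy rate is

$$
\nabla H(\mathcal M^\mu)=\limsup_{T\to\infty}\tfrac1T H(X_0,\dots,X_T).
$$

If every path of length $T$ has probability at most $2^{-cT+O(1)}$, then the rate is at least $c$, even with $\liminf$ in place of $\limsup$.

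### C. Linear Temporal Logic

LTL formulas are built from atomic propositions using Boolean connectives, $\bigcirc$ (next) and $\mathsf U$ (until). We write $\square\psi=\neg(\mathit{true}\,\mathsf U\,\neg\psi)$.

The *size* $|\varphi|$ is the number of distinct subformulas. Hence a Boolean circuit can be written as a formula of proportional size. A subformula is *temporal* if its outermost operator is $\bigcirc$ or $\mathsf U$. An *$n$-task*, for $n\ge1$, is a formula with at most $n$ distinct temporal subformulas. By conjoining formulas $\bigcirc^i\mathit{true}$, we may assume that there are exactly $n$.

## III. Problem Formulation

Call $(\mathcal M,\varphi)$ *feasible* if some policy satisfies $\varphi$ with probability one. Let $\nabla H_\varphi(\mathcal M)$ be the supremum of the entropy rates of all such policies. A policy $\mu$ is *$\varepsilon$-optimal* if it satisfies $\varphi$ with probability one and

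$$
\nabla H(\mathcal M^\mu)\ge(1-\varepsilon)\nabla H_\varphi(\mathcal M).
$$

**Problem 1 (Memory Cost of Unpredictability).** Given a feasible pair $(\mathcal M,\varphi)$ and $\varepsilon\in[0,1)$, determine the least number of bits used by an $\varepsilon$-optimal DU policy.

Let $B(n,\varepsilon)$ be the supremum of this number over feasible pairs of a deterministic MDP with at most $4^n$ states and an $n$-task. The limit $4^n$ serves only to absorb an additive term $O(\log|S|)$.

## IV. Solution for the Exact Optimum

Throughout Sections IV and V, $\mathcal M$ is deterministic, $\varphi$ is an $n$-task, and the pair is feasible. Put $N=|S|2^n$.

We use the product $G$ of $\mathcal M$ with the standard tableau [9]. Its vertices are the pairs $(s,q)\in S\times\{0,1\}^n$, with one bit $q_\theta$ for each temporal subformula $\theta$. We say that $(s,q)$ lies *over* $s$. Each subformula $\psi$ has a value $[\psi]$ at a vertex. Propositions are read from $\ell(s)$, Boolean connectives act as usual, and

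$$
[\bigcirc\psi]=q_{\bigcirc\psi},\qquad
[\psi_1\mathsf U\psi_2]=[\psi_2]\vee([\psi_1]\wedge q_{\psi_1\mathsf U\psi_2}).
$$

There is an edge $(s,q)\to(s',q')$ when all of the following hold:

- $s'$ is a successor of $s$;
- $q_{\bigcirc\psi}=[\psi](s',q')$ for every next-subformula $\bigcirc\psi$;
- $q_\theta=[\theta](s',q')$ for every until-subformula $\theta$.

A vertex is *initial* if it lies over $s_0$ and $[\varphi]=1$. For $\theta=\psi_1\mathsf U\psi_2$, let $F_\theta$ be the set of vertices where $[\psi_2]\vee\neg[\theta]$ holds. We need two properties.

**(T1)** An infinite path of $\mathcal M$ from $s_0$ satisfies $\varphi$ if and only if it is the projection of a path of $G$ that starts at an initial vertex and visits every $F_\theta$ infinitely often. On such a path, $[\psi]$ is the actual truth value of $\psi$.

**(T2)** Each vertex has at most one predecessor over any given state.

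Property (T1) is the correctness of the tableau [9]. Property (T2) holds because $(s',q')$ determines $q$.

Call a strongly connected component of $G$ *accepting* if it contains an edge, is reachable from an initial vertex, and meets every $F_\theta$. One exists by (T1). Let $C$ be an accepting component whose adjacency matrix has the largest spectral radius $\lambda\ge1$. Let $v>0$ be its right Perron eigenvector, and put $h=\log\lambda$. Fix a shortest path from an initial vertex to $C$, called the *entry path*.

Let $R\subseteq C$ be a nonempty set of vertices over a single state, and write $v(R)=\sum_{u\in R}v(u)$. For $w\in S^*$, let $R\cdot w$ be the set of endpoints of paths in $C$ that start in $R$ and whose subsequent states spell $w$. By (T2), different vertices of $R$ have disjoint sets of successors. Therefore

$$
\sum_{s'\in S}v(R\cdot s')=\lambda v(R).
$$

The *tracking rule* moves to $s'$ with probability $v(R\cdot s')/(\lambda v(R))$ and replaces $R$ by $R\cdot s'$. Started from $R$, it generates $w$ with probability

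$$
p_R(w)=\frac{v(R\cdot w)}{\lambda^{|w|}\,v(R)}.
\tag{2}
$$

**Proposition 1.** *For a deterministic MDP and a feasible $n$-task, $\nabla H_\varphi(\mathcal M)=h$. This value is attained by an SU policy with at most $n$ bits and by a DU policy with at most $2^n$ bits.*

*Proof.* See the Appendix. ∎

## V. Solution with Small Memory

### A. General Ideas

The tracking rule is expensive because the current set can be an arbitrary subset of $\{0,1\}^n$. Instead, we store a small earlier set and the word generated since then. When that word has accumulated $b$ bits of information, we prune the current set to a small one and forget the word.

Pruning to a group of $2^j$ vertices loses at most $n-j$ bits of entropy, and a subset of a group takes $2^j$ bits to store. Choosing $2^j\approx1/\varepsilon$ and $b\approx(n-j)/\varepsilon$ gives (1). Occasional tours of $C$ enforce the acceptance condition.

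### B. Synthesis Algorithm

For $2^{-n}\le\varepsilon<1$, put

$$
j=\lfloor\log(1/\varepsilon)\rfloor,\qquad b=\frac{n-j+1}{\varepsilon},\qquad K=2N^3.
$$

Two vertices belong to the same *group* if they lie over the same state and agree in their first $n-j$ bits. A *root* is a nonempty subset of $C$ contained in one group. For each $u\in C$, fix a *tour*: a closed path in $C$ from $u$ that visits every vertex of $C$ and has length between $1$ and $N^2$.

The policy follows the entry path and then proceeds in rounds. A round that starts at the vertex $u$ sets $R_0=\{u\}$ and has two steps. Ties are broken by a fixed order.

**Step 1.** For $i=1,\dots,K$, run the tracking rule from $R_{i-1}$ until the generated word $w_i$ first satisfies $p_{R_{i-1}}(w_i)\le2^{-b}$. We call $w_i$ a *phrase*. Among the intersections of $R_{i-1}\cdot w_i$ with the groups, let $R_i$ be the one of largest $v$-weight.

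**Step 2.** Let $u'$ be the vertex of $R_K$ of largest $v$-weight. Follow the tour of $u'$, and start the next round at $u'$.

If $\lambda=1$, the policy instead follows the entry path and repeats one tour forever.

### C. Correctness Proof

**Theorem 1.** *Let $\mathcal M$ be deterministic, let $\varphi$ be a feasible $n$-task, and let $2^{-n}\le\varepsilon<1$. There is an $\varepsilon$-optimal DU policy that uses at most*

$$
\frac{n-\log(1/\varepsilon)+3}{\varepsilon}+O(n+\log|S|)
$$

*bits, where the implied constant is absolute.*

*Proof.* If $\lambda=1$, then $h=0$, and the lasso satisfies $\varphi$ with at most $N+N^2$ memory states. Assume $\lambda>1$.

*Phrases have bounded length.* Each edge $u\to u'$ of $C$ satisfies $v(u')\le\lambda v(u)$, so $\max v/\min v\le\lambda^N$. Since $C$ is not a single cycle, some vertex has two outgoing edges in $C$. Each of them begins a closed path of length at most $N$. In the Markov chain with edge probabilities $v(u')/(\lambda v(u))$, following these two paths are disjoint events, each of probability at least $\lambda^{-N}$. Hence $\lambda^N\ge2$. For $|w|\ge N$, (2) now gives

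$$
p_R(w)\le N\lambda^{N-|w|}\le N2^{1-|w|/N}.
$$

Every phrase therefore ends within $D=\lceil N(1+b+\log N)\rceil$ steps.

*The task is satisfied.* We have $R_i\subseteq R_{i-1}\cdot w_i$ for every $i$. Tracing back from $u'$ yields a path in $C$ from $u$ to $u'$ that spells $w_1\cdots w_K$. Join these paths and the tours to the entry path. The result projects to the generated trajectory and visits all of $C$ infinitely often. By (T1), every generated trajectory satisfies $\varphi$.

*The entropy rate is large.* Consider a round of length $T_0$ from $u$ to $u'$, and let $2^{-z}$ be its probability given the past. The stopping rule gives

$$
z=\sum_{i=1}^K-\log p_{R_{i-1}}(w_i)\ge Kb.
\tag{3}
$$

There are $2^{n-j}$ groups over each state, so $v(R_{i-1}\cdot w_i)\le2^{n-j}v(R_i)$. Also $v(R_K)\le2^jv(u')$. Substituting (2) and telescoping, we obtain

$$
z\ge h(T_0-N^2)+\log v(u)-\log v(u')-K(n-j)-j.
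$$

Proposition 1 gives $h\le\log|S|\le N$, so $hN^2+j\le K$. By (3), $K(n-j+1)=\varepsilon Kb\le\varepsilon z$. Consequently

$$
(1+\varepsilon)z\ge hT_0+\log v(u)-\log v(u').
$$

This inequality telescopes over consecutive rounds, and rounds have bounded length. Thus every path of length $T$ has probability at most $2^{-hT/(1+\varepsilon)+O(1)}$, with a constant independent of $T$. The entropy rate is at least $h/(1+\varepsilon)\ge(1-\varepsilon)h$.

*The memory is small.* During Step 1, the policy stores $i$, the root $R_{i-1}$ and the unfinished phrase $w$. There are at most $N2^{2^j}\le N2^{1/\varepsilon}$ roots. For each root and each length below $D$, at most $2^b$ words have probability greater than $2^{-b}$. The tours and the entry path need at most $N^3+N$ further memory states. All updates are deterministic, and

$$
|Q|\le KND\,2^{b+1/\varepsilon}+N^3+N.
$$

Since $b\le(n+1)2^n\le N^2$, we have $\log(KND)=O(\log N)$. Finally, $b+1/\varepsilon=(n-j+2)/\varepsilon$ and $j>\log(1/\varepsilon)-1$. ∎

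## VI. Matching Lower Bound

### A. Circular Corridors

For $L,k\ge1$, put $\Lambda=L+k$. The *corridor* is the deterministic MDP with states $\{1,\dots,\Lambda\}\times\{0,1\}$, read as a cell and a lane. It starts at $(\Lambda,0)$. At each step the robot advances cyclically by one cell and chooses its next lane. The proposition $a$ holds in lane $1$.

In each *lap* of $\Lambda$ steps, the lanes spell a word $x\in\{0,1\}^L$ followed by a word $y\in\{0,1\}^k$. A task *enforces* a nonempty relation $\Gamma\subseteq\{0,1\}^L\times\{0,1\}^k$ if it holds exactly when every lap spells a pair in $\Gamma$.

The optimal entropy rate is then $\log|\Gamma|/\Lambda$. Counting paths gives the upper bound, and independent uniform laps attain it. The task alone needs no memory, since the robot can repeat one pair forever.

Let the proposition $e_i$ mark cell $L+i$. At every cell up to $L$, the formula

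$$
Y_i=(\neg e_i)\,\mathsf U\,(e_i\wedge a)
\tag{4}
$$

evaluates to the bit $y_i$ of the current lap. Thus one temporal subformula reads one future bit.

Fix an SU policy that satisfies the task with probability one. A *cut configuration* $z$ consists of the lane and the memory at cell $L$. There are at most $2|Q|$ of them. Let $U_z$ be the set of words $x$ that occur together with $z$, in some lap, with positive probability. Let $V_z\neq\emptyset$ be the set of words $y$ generated from $z$ with positive probability. The pair of state and memory is a Markov chain, so

$$
U_z\times V_z\subseteq\Gamma.
\tag{5}
$$

**Definition 2 (Scattered Relations).** For $\kappa,\zeta\ge0$, the relation $\Gamma$ is *$(\kappa,\zeta)$-scattered* if $|\Gamma|\ge2^{\Lambda-1}$, and every rectangle $U\times V\subseteq\Gamma$ with $|V|\ge2^\kappa$ has $|U|\le2^\zeta$.

Under such a task, a policy that keeps many choices of $y$ open must know almost all of $x$.

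**Lemma 1.** *Suppose that the task enforces a $(\kappa,\zeta)$-scattered relation and $0<\varepsilon\Lambda\le k-\kappa-2$. Then every $\varepsilon$-optimal DU policy uses more than $L-\zeta-k-1$ bits.*

*Proof.* Suppose instead that $2|Q|\le2^{L-\zeta-k}$. Fix a history of positive probability consisting of complete laps. Since updates are deterministic, the next word $x$ determines the next cut configuration $z$.

The words $x$ with $|V_z|<2^\kappa$ account for at most $2^{L+\kappa}$ possible next laps. By (5), each configuration with $|V_z|\ge2^\kappa$ accounts for at most $2^{\zeta+k}$. The number of possible next laps is therefore at most

$$
2^{L+\kappa}+2|Q|\,2^{\zeta+k}\le2^{L+\kappa+1}.
$$

Hence $\Lambda\nabla H(\mathcal M^\mu)\le L+\kappa+1$. However, $\varepsilon$-optimality requires

$$
\Lambda\nabla H(\mathcal M^\mu)\ge(1-\varepsilon)(\Lambda-1)>\Lambda-1-\varepsilon\Lambda\ge L+\kappa+1,
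$$

which is a contradiction. ∎

### B. Construction of the Task

To obtain the leading constant, almost all temporal subformulas must be spent on reading $y$. We therefore need a scattered relation that can be checked through a window of only $o(n)$ bits of $x$.

**Lemma 2.** *Fix $\gamma\in(0,1/8]$ and let $n$ be sufficiently large in terms of $\gamma$. Put $m=\lceil\sqrt n\rceil$ and $k=n-m$. Let $r,J$ be positive integers with $J\le2^r$ and*

$$
\kappa:=\lceil(r+2m)/(1-\gamma)\rceil\le k.
$$

*There is a Boolean circuit $\mathrm{Bad}(j,w,y)$ of size polynomial in $n$, where $0\le j<J$, $w\in\{0,1\}^m$ and $y\in\{0,1\}^k$, such that*

$$
\Gamma=\{(x_0\cdots x_{J-1},y):\ x_j\in\{0,1\}^m\text{ and }\neg\mathrm{Bad}(j,x_j,y)\text{ for all }j\}
$$

*is $(\kappa,5\gamma Jm)$-scattered.*

*Proof.* See the Appendix. ∎

**Theorem 2.** *Fix $\eta\in(0,1)$. For all sufficiently large $n$ and all $\varepsilon\in[2^{-n},1)$, there are a deterministic MDP with at most $2n/\varepsilon$ states and an $n$-task of size $n^{O_\eta(1)}$ with the following properties. A memoryless policy satisfies the task, and every $\varepsilon$-optimal DU policy uses at least*

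$$
\frac{n-\log(1/\varepsilon)-\eta n}{\varepsilon}-2n
\tag{6}
$$

*bits.*

*Proof.* We may assume that (6) is positive, since otherwise a one-state MDP with the task $\mathit{true}$ suffices. Put $t=\log(1/\varepsilon)\le n$, $\gamma=\eta/8$ and $r=\lceil\log(n/\varepsilon)\rceil$. Define $m,k,\kappa$ as in Lemma 2.

We have $r+2m=t+O(\sqrt n)$. Thus $\kappa\le t+2\gamma n$ and $k-2\ge n-\gamma n$ for large $n$, uniformly in $\varepsilon$. Together with the positivity of (6), this gives

$$
\Delta:=k-\kappa-2\ge n-t-3\gamma n>2n\varepsilon.
$$

In particular $\kappa\le k$. Set $J=\lfloor(\Delta/\varepsilon-k)/m\rfloor$ and $L=Jm$. Then

$$
1\le J\le2^r,\qquad \varepsilon\Lambda\le\Delta\le n,\qquad L\ge\Delta/\varepsilon-n.
$$

The corridor has $2\Lambda\le2n/\varepsilon$ states. Label the first cell of each word $x_j$ with a proposition $\mathit{start}$, and with $r$ propositions $\mathbf j$ that give $j$ in binary. The task

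$$
\varphi=\square\Big(\mathit{start}\to\neg\mathrm{Bad}\big(\mathbf j,\ (a,\bigcirc a,\dots,\bigcirc^{m-1}a),\ (Y_1,\dots,Y_k)\big)\Big)
$$

enforces the relation of Lemma 2. It has polynomial size and $1+(m-1)+k=n$ temporal subformulas. By Lemma 1, the number of bits exceeds

$$
L-5\gamma L-k-1\ \ge\ \frac{\Delta-5\gamma n}{\varepsilon}-2n\ \ge\ \frac{n-t-8\gamma n}{\varepsilon}-2n,
$$

which is (6). ∎

**Corollary 1.** *As $n\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge2^{-n}$, the value $B(n,\varepsilon)$ is given by (1). Moreover, $2^{n-o(n)}\le B(n,0)\le2^n$.*

*Proof.* The instances of Theorem 2 have at most $2n2^n\le4^n$ states. The additive terms in Theorems 1 and 2 are $O(n)=o(n)/\varepsilon$, and $\eta$ is arbitrary. This proves (1). For $B(n,0)$, use Proposition 1, and Theorem 2 with $\eta<1/2$ and $\varepsilon=2^{-(1-2\eta)n}$. ∎

**Remark 1.** In a corridor the successor determines the action. The lower bound therefore also holds when deterministic updates may read the action, as in [8].

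## VII. Case Studies

### A. A Fixed Workspace

Theorem 2 lets the MDP grow and charges only for temporal subformulas. Up to a constant factor, neither feature is needed. Let $\mathcal M_8$ be the deterministic MDP whose states are the eight valuations of three propositions $a,\#,c$. It starts with all three false and can move from any state to any state.

**Theorem 3.** *For every integer $k\ge128$ and every $\varepsilon\in[2^{-k/8},2^{-13}]$, there is a feasible task of size $O(k)$ on $\mathcal M_8$ for which every $\varepsilon$-optimal DU policy uses at least $k/(4096\,\varepsilon)$ bits.*

*Proof.* Put $J=\lfloor1/(64\varepsilon)\rfloor-1$ and $L=Jk$. Let $\Gamma$ consist of the pairs $(x_0\cdots x_{J-1},y)$ in which every $k$-bit word $x_j$ has Hamming distance greater than $k/4$ from $y$.

*The relation is scattered.* We use McDiarmid's inequality [17]. If $f$ is 1-Lipschitz on the uniform cube $\{0,1\}^k$ and $\tau\ge0$, then each of the events $f\ge\mathbb Ef+\tau$ and $f\le\mathbb Ef-\tau$ has probability at most $e^{-2\tau^2/k}$. In particular, a uniform pair lies outside $\Gamma$ with probability at most $Je^{-k/8}\le1/2$.

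Let $U\times V\subseteq\Gamma$ with $|V|\ge2^{31k/32}$, and let $f$ be the distance to $V$. Then

$$
2^{-k/32}\le\Pr(f=0)\le e^{-2(\mathbb Ef)^2/k},
$$

so $\mathbb Ef\le k/8$. Hence $\Pr(f>k/4)\le e^{-k/32}\le2^{-k/32}$. Each $x_j$ therefore takes at most $2^{31k/32}$ values on $U$, and $\Gamma$ is $(31k/32,\,31L/32)$-scattered.

Since $\varepsilon\Lambda\le k/64\le k/32-2$, Lemma 1 applies. On the corridor, the number of bits exceeds

$$
\frac L{32}-k-1\ \ge\ \frac{k}{2048\,\varepsilon}-2k\ \ge\ \frac{k}{4096\,\varepsilon}.
$$

*The corridor can be simulated.* Read $\mathbf c=(c,\dots,\bigcirc^{k-1}c)$ and $\mathbf c'=(\bigcirc^kc,\dots,\bigcirc^{2k-1}c)$ as binary numbers, least significant bit first. The formula

$$
\bigcirc(\#\wedge\mathbf c=0)\ \wedge\ \square\Big(\#\to\Big(\bigwedge_{0<i<k}\neg\bigcirc^i\#\ \wedge\ \bigcirc^k\#\ \wedge\ \mathbf c'=(\mathbf c+1)\bmod(J+1)\Big)\Big)
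$$

fixes the values of $\#$ and $c$ at all times. It divides time into words of length $k$, numbered cyclically from $0$ to $J$. Put $e=\#\wedge(\mathbf c=J)$ and $Y_i'=(\neg e)\,\mathsf U\,(e\wedge\bigcirc^{i-1}a)$, and conjoin

$$
\square\Big((\#\wedge\neg e)\to\mathrm{dist}\big((a,\dots,\bigcirc^{k-1}a),(Y_1',\dots,Y_k')\big)>k/4\Big).
$$

Incrementing, comparing and counting $k$ bits all have circuits of size $O(k)$, so the task has size $O(k)$.

Its satisfying paths correspond bijectively to the corridor paths whose laps lie in $\Gamma$, and the corridor state determines the state of $\mathcal M_8$. The optimal rates therefore agree. Any $\varepsilon$-optimal DU policy for $\mathcal M_8$ then gives one for the corridor with the same memory. ∎

Theorem 1 and Proposition 1 give the matching upper bound $O(|\varphi|/\varepsilon)$.

### B. A Copying Task

The SU policy of Proposition 1 is optimal to within two bits.

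**Proposition 2.** *For $n\ge2$, there is a feasible $n$-task on a corridor for which every $\varepsilon$-optimal SU policy uses at least $(1-\varepsilon)(n-1)-1$ bits.*

*Proof.* Take $L=k=n-1$, and let $e_i'$ mark cell $i$. The $n$-task $\square\bigwedge_i(e_i'\to(a\leftrightarrow Y_i))$ enforces $x=y$. By (5), each $U_z$ has at most one element, so at most $2|Q|$ different laps occur. Thus $\log(2|Q|)\ge(1-\varepsilon)(n-1)$. ∎

### C. A Slippery Corridor

The savings do not extend to general MDPs. The following is the standard indexing argument [15], in the spirit of [4].

**Proposition 3.** *Let $n\ge3$ and $\xi\in(0,1)$. There is an MDP with $O(2^n)$ states, obtained from a corridor by letting lane choices fail with probability at most $\xi$, and a feasible $n$-task on it with the following property. Every SU policy that satisfies the task with probability one uses at least $2^{n-2}-1$ bits.*

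*Proof.* Take $L=2^{n-2}$ and $k=n-1$. Flip the chosen lane with probability $\xi$ on entering any cell other than $\Lambda$. Label the first $L$ cells with a proposition $\mathit{first}$ and with distinct addresses $\mathbf j\in\{0,1\}^{k-1}$. The $n$-task

$$
\square\Big(\big(\mathit{first}\wedge\mathbf j=(Y_1,\dots,Y_{k-1})\big)\to(a\leftrightarrow Y_k)\Big)
$$

requires $y_k$ to be the bit of $x$ with address $y_1\cdots y_{k-1}$. A policy that records the lap satisfies it.

Every $x$ occurs with positive probability, and every $V_z$ contains a word with each address. By (5), each $U_z$ has at most one element. Hence $2|Q|\ge2^L$. ∎

With Safra's construction [18], the DRA used in [1] takes $O(n^22^n)$ bits. For general MDPs, its number of bits is thus optimal in the worst case up to a factor $O(n^2)$.

## VIII. Conclusion

For deterministic MDPs, we determined the asymptotic memory cost of nearly maximal entropy rate under an LTL task. With deterministic updates and a small relative loss $\varepsilon$, the cost is given by (1). With randomized updates, the exact optimum costs between $n-2$ and $n$ bits in the worst case. For constant $\varepsilon$, our bounds on $B(n,\varepsilon)$ differ by an additive $O(n)$, and for a fixed MDP they differ by a constant factor. Closing these two gaps remains open.

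## Appendix

**Proof of Proposition 1.** *Upper bound.* Let $\mu$ satisfy $\varphi$ with probability one. By (T1), the actual truth values lift almost every trajectory to a path of $G$ that stays in an accepting component from some finite time $\tau$ onward. Given $\beta>0$, choose $t$ with $\Pr(\tau>t)\le\beta$.

By the Perron–Frobenius theorem, the accepting components contain $O(\lambda^T)$ paths of length $T$. On the event $\tau\le t$, the sequence $X_0,\dots,X_T$ therefore takes $O(\lambda^T)$ values. Conditioning on the indicator of this event gives

$$
H(X_0,\dots,X_T)\le hT+\beta T\log|S|+O(1).
$$

Since $\beta$ is arbitrary, $\nabla H(\mathcal M^\mu)\le h$.

*The SU policy.* Follow the entry path to its endpoint $u_0$. Then run Parry's chain on $C$, which takes an edge $u\to u'$ with probability $v(u')/(\lambda v(u))$. This is a Markov chain on $S\times\{0,1\}^n$. As $\mathcal M$ is deterministic, an SU policy with memory $q$ realizes it. The policy draws $s'$, takes an action leading to $s'$, and then draws $q'$ conditionally on $s'$.

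The chain is irreducible on $C$, so $\varphi$ holds with probability one by (T1). A path of length $T$ from $u_0$ to $u$ has probability $\lambda^{-T}v(u)/v(u_0)$. By (T2), the paths from $u_0$ that spell $w$ correspond bijectively to their endpoints. Hence $w$ has probability $p_{\{u_0\}}(w)=O(\lambda^{-|w|})$, and the entropy rate is at least $h$.

*The DU policy.* Follow the entry path and then apply the tracking rule from $\{u_0\}$. By (2), the state process has the same law as under the SU policy. Given the current state, the tracked set is a subset of $\{0,1\}^n$. Vertices of the entry path outside $C$ are stored as singletons. Thus $2^n$ bits suffice. ∎

The proof of Lemma 2 uses the following constant-error case of [16, Theorem 1.5].

**Fact (Explicit Extractors).** *Fix $\gamma\in(0,1)$. For all positive integers $\kappa\le k$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^d\to\{0,1\}^l$, with $d=O_\gamma(\log k)$ and $l\ge(1-\gamma)\kappa$, that has the following property. If $y$ is uniform on a set of size at least $2^\kappa$ and $\sigma$ is an independent uniform seed, then $\mathrm{Ext}(y,\sigma)$ is within total variation distance $\gamma$ of uniform.*

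**Proof of Lemma 2.** Truncate the output of $\mathrm{Ext}$ to $r+2m$ bits. For large $n$ we have $d+3\le\gamma m$. Identify $\{0,1\}^m$ with the field $\mathbb F$ of order $2^m$.

Read a string of $r+2m$ bits as a triple $(j,\alpha,\beta)$, where $\alpha,\beta\in\mathbb F$ and $j$ is the value of the first $r$ bits modulo $J$. For a uniform string, the three entries are independent. Each value of $j$ has probability at least $1/(2J)$, because $J\le2^r$.

Say that $(j,\alpha,\beta)$ *forbids* $(j,w)$ if $\alpha\ne0$ and the first $d+1$ bits of $\alpha w+\beta$ are zero. Let $\mathrm{Bad}(j,w,y)$ hold if $\mathrm{Ext}(y,\sigma)$ forbids $(j,w)$ for some seed $\sigma$. There are $2^d=n^{O_\gamma(1)}$ seeds, so $\mathrm{Bad}$ has a circuit of polynomial size.

*Density.* Fix $y$ and choose $x$ uniformly. Each seed concerns a single position $j$, and it forbids $(j,x_j)$ with probability at most $2^{-d-1}$. A union bound over the seeds shows that $(x,y)\in\Gamma$ with probability at least $1/2$.

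*Rectangles.* Let $U\times V\subseteq\Gamma$ with $U\neq\emptyset$ and $|V|\ge2^\kappa$. Put $W_j=\{x_j:x\in U\}$. Call $j$ *large* if $|W_j|\ge2^{d+3}$, and let $J'$ be the number of large positions. Let $E$ be the set of strings whose triple forbids some $(j,w)$ with $w\in W_j$.

Fix a large $j$ and choose $(\alpha,\beta)$ uniformly. Let $Z$ count the words $w\in W_j$ for which $\alpha w+\beta$ begins with $d+1$ zeros. The values $\alpha w+\beta$ are uniform and pairwise independent. Thus $\mathbb EZ\ge4$ and $\mathrm{Var}\,Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr(Z=0)\le1/4$. Also $\Pr(\alpha=0)\le1/4$. So $(j,\alpha,\beta)$ forbids some $(j,w)$ with $w\in W_j$ with probability at least $1/2$. Summing over the large positions shows that $E$ has uniform measure at least $J'/(4J)$.

On the other hand, $U\times V\subseteq\Gamma$ implies $\mathrm{Ext}(y,\sigma)\notin E$ for every $y\in V$ and every $\sigma$. By the Fact, $E$ has uniform measure at most $\gamma$. Hence $J'\le4\gamma J$, and

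$$
\log|U|\le\sum_j\log|W_j|\le4\gamma Jm+J(d+3)\le5\gamma Jm.\qquad∎
$$
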